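# Near-Optimal Private Relabeling for Every Model Class in Oracle-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A *relabeling* mechanism replaces the private labels of a training set by privatized ones, so that the empirical risk of every model in a given class is approximately preserved. Randomized response does this efficiently but loses accuracy at small ε. More accurate mechanisms for general classes enumerate the models, which typically takes exponential time.

We give a single pure ε-label differentially private algorithm that outputs soft labels and is nearly optimal for every model class and every loss with bounded dependence on the label. It runs in time polynomial in the number of examples $n$ and the number of labels $K$, given an oracle for *non-private* cost-sensitive learning with inverse-polynomial accuracy. For $1/n\le\varepsilon\le1$, its worst-case error is within a factor $\mathrm{polylog}(nK)$ of the least error attainable for that class, even with unlimited time and $(\varepsilon,\varepsilon/10)$-label privacy. Both errors equal, up to such factors, the discrepancy of the class on $\varepsilon n$ examples divided by $\varepsilon n$.

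For bounded losses, training on the released labels achieves, up to logarithms, the non-private Rademacher bound for $\varepsilon n$ examples. The algorithm also gives nearly optimal pure private release of linear queries on a finite domain, in any norm with an efficient oracle and in time polynomial in the domain size.

## 1 Introduction

Label differential privacy (LabelDP; Chaudhuri & Hsu, 2011) protects the labels of a training set whose features are public. Its most familiar mechanism is randomized response (RR). RR is fast, it touches the labels once, and its output can be handed to an ordinary training procedure. Its weakness is the high-privacy regime: matching the statistical error of $m$ clean examples takes about $m/\varepsilon^2$ randomized ones.

Ghazi et al. (2024a) showed that a trusted curator can do much better in this regime. Their method, LabelDP-Pro, projects each noisy gradient onto the convex hull of the gradients that the public features would produce under all possible labels. The projection coefficients act as soft labels fitted to one gradient. Their analysis covers convex losses, and each training step spends more privacy budget.

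This suggests a more general question. *Can one efficiently find a single set of private soft labels that is accurate for all models at once, with the best accuracy that privacy allows for the class?*

Known mechanisms give partial answers (Table 1). Private multiplicative weights and its recent pure-DP counterparts have the right dependence on ε, but they go through the list of all models. They also target the worst class of a given size, which may be much harder than the class at hand. Projection mechanisms are efficient and nearly optimal for each workload, but for Euclidean error, whereas training needs the maximum error over all models.

We answer the question affirmatively, up to logarithmic factors, given an oracle for the non-private learning problem. Our contributions are as follows.

- We give a pure ε-LabelDP relabeling algorithm that runs in time $\mathrm{poly}(n,K)$ and accesses the class only through the oracle and the loss (Section 3). The loss need not be convex and the class may be infinite.
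- We bound its error by $\tilde O(\mathrm{disc}(\varepsilon n)/(\varepsilon n))$, where $\mathrm{disc}$ is the discrepancy of the class. A reconstruction attack shows that this is nearly optimal for each class, in the worst case over datasets, even under approximate LabelDP (Section 4).
- We derive consequences for efficient agnostic learning, regression, gradient denoising in arbitrary norms, and query release under ordinary DP (Section 5).

**Table 1:** Relabeling binary labels for a class of VC dimension $d$ under the 0–1 loss. Logarithmic factors are omitted.

| Method | Privacy | Error | Time |
|---|---|---|---|
| Debiased RR | pure | $\sqrt{d/(\varepsilon^2n)}$ | $O(n)$ |
| Blum et al. (2013) | pure | $(d/(\varepsilon n))^{1/3}$ | exponential |
| Hardt & Rothblum (2010) | approximate | $\sqrt{d/(\varepsilon n)}$ | $n^{O(d)}$ |
| Zou (2026) | pure | $\sqrt{d/(\varepsilon n)}$ | $n^{O(d)}$ |
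| **This work** | pure | optimal for the class, and at most $\sqrt{d/(\varepsilon n)}$ | $\mathrm{poly}(n)$ with the oracle |

The Zou row gives the target square-root rate. That work attains its exponent in $n$, with polylogarithmic dependence on the number of queries.

The algorithm combines two ideas. First, a small synthetic dataset can be chosen one *bit position* at a time, for all of its records together. Once the undecided bits are relaxed to distributions, each choice is a low-dimensional log-concave sampling problem followed by randomized rounding.

Second, although randomized rounding is usually much less accurate than discrepancy-based rounding, its excess error can be removed by altering a small fraction of the records. We leave that part to a later stage, which has only half as much mass to account for. Appendix A discusses related work and the origins of our tools.

## 2 Relabeling with Label Differential Privacy

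Let $\mathcal X$ be any feature space, $[K]$ the label set with $K\ge2$, and $\mathcal W$ any set of models. For a dataset $S=((x_i,y_i))_{i\le n}$ and a loss $\ell$, write $\mathcal L_S(w)=\frac1n\sum_i\ell(w,x_i,y_i)$. Only the label-dependent part of the loss needs protection, so we set
$$f_w(x,y)=\ell(w,x,y)-\ell(w,x,1).$$
**Throughout, we assume $|f_w|\le1$, $n\ge2$, and $1/n\le\varepsilon\le1$.** The loss is *normalized* if $\sup_{w,x,y}|f_w(x,y)|=1$. Any loss with bounded, nonzero dependence on the label can be rescaled to satisfy this. The notation $\tilde O$ hides powers of $\log(nK)$, and all constants are absolute.

### 2.1 Privacy and error

**Definition 1 (Dwork et al., 2006; Chaudhuri & Hsu, 2011).** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one example. It is *$(\varepsilon,\delta)$-LabelDP* if this holds whenever $S,S'$ differ only in one label. When $\delta=0$ we omit it and call the guarantee *pure*.

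A *soft labeling* $P$ assigns a distribution $P_i$ on $[K]$ to each example. Its empirical risk is $\mathcal L_P(w)=\frac1n\sum_{i,y}P_i(y)\,\ell(w,x_i,y)$, and its *error* is $\sup_w|\mathcal L_P(w)-\mathcal L_S(w)|$.

We compare against mechanisms that may output any estimate $\hat{\mathcal L}:\mathcal W\to\mathbb R$ and may take any amount of time. Define
$$\mathrm{OPT}(n,\varepsilon,\delta)=\inf_{(\varepsilon,\delta)\text{-LabelDP }\mathcal M}\ \ \sup_{S\in(\mathcal X\times[K])^n}\ \mathbb E\sup_{w}\big|\hat{\mathcal L}(w)-\mathcal L_S(w)\big|.$$
This quantity depends on the class and the loss. We will show that it is governed by the following parameter.

**Definition 2 (Discrepancy).** For $N\ge1$,
$$\mathrm{disc}(N)=\max_{k\le N}\ \sup_{z_1,\dots,z_k\in\mathcal X\times[K]}\ \min_{\sigma\in\{\pm1\}^k}\ \sup_w\Big|\sum_{i\le k}\sigma_if_w(z_i)\Big|.$$

It is nondecreasing and at most $N$. For a normalized loss it is at least 1.

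### 2.2 Histograms and the oracle

Fix the public features. Let $Z=[n]\times[K]$, and view $f_w$ as a vector in $[-1,1]^Z$ with entries $f_w(x_i,y)$. Let $e_z$ denote the unit vectors of $\mathbb R^Z$. The labels determine a histogram $h=\sum_ie_{(i,y_i)}$. It has $\|h\|_1=n$, and changing one label moves it by at most 2 in $\ell_1$. Define the public seminorm
$$\|v\|=\sup_w|\langle f_w,v\rangle|,\qquad\text{so that}\qquad\|v\|\le\|v\|_1.$$
A soft labeling is also a vector in $\mathbb R^Z$, and its error is exactly $\|P-h\|/n$.

**Definition 3 (Oracle).** Given $v\in\mathbb R^Z$ and $\eta>0$, a *cost-sensitive learning oracle* returns a model $w$ with $\langle f_w,v\rangle\ge\sup_{w'}\langle f_{w'},v\rangle-\eta\|v\|_1$.

We only use $\eta\ge1/\mathrm{poly}(n,K)$. Running time counts oracle calls, loss evaluations, and real arithmetic operations. The oracle need not be private or stable, and it may choose adversarially among valid answers. Its accuracy guarantee is, however, needed for privacy as well as for utility. We take it to be deterministic, and handle randomized oracles in Appendix B.3.

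## 3 The Algorithm

We privately estimate $h$ in the seminorm $\|\cdot\|$, and then project the estimate onto the soft labelings. Let $\Lambda=\lceil\log_2(2n|Z|)\rceil=O(\log(nK))$, and set
$$\kappa=\frac{\varepsilon}{20\Lambda^3},\qquad B=\frac{16\Lambda}{\kappa},\qquad k_0=512\Lambda^3 .$$

### 3.1 A score that separates two kinds of error

For a tolerance $\tau\ge0$, define
$$d_\tau(v)=\min_{u\in\mathbb R^Z}\Big\{\|u\|_1+n\,\big(\|v-u\|-\tau\big)_+\Big\}.$$
Informally, this is the mass that must still be corrected once we accept an error of $\tau$ in the seminorm. The function $d_\tau$ is convex, being a partial minimum of a jointly convex function. The triangle inequality gives
$$d_{\tau+\tau'}(v+u+r)\le d_\tau(v)+\|u\|_1\quad\text{whenever }\|r\|\le\tau', \tag{1}$$
$$\|v\|-\tau\le d_\tau(v)\le\|v\|_1. \tag{2}$$
In particular, $d_\tau$ is 1-Lipschitz in $\ell_1$.

### 3.2 Choosing records one bit at a time

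Fix a public complete binary tree of depth $\Lambda$. Label its leaves by the vectors $\pm e_z$, using each at least once. For a node $a$, let $C(a)$ be the convex hull of the vectors below it, and let $a0,a1$ be its children. The set $C(\mathrm{root})$ is the $\ell_1$ unit ball.

A *particle* is a signed synthetic record of weight $B$ that descends this tree. Suppose that $k$ particles are at nodes $a_1,\dots,a_k$, and that $\hat h$ is the current estimate. For $p\in[0,1]^k$, let
$$F(p)=\min_{c_i^0\in C(a_i0),\ c_i^1\in C(a_i1)}\ d_\tau\Big(h-\hat h-B\sum_{i\le k}\big[(1-p_i)c_i^0+p_ic_i^1\big]\Big). \tag{3}$$
This is the best score achievable if a fraction $p_i$ of particle $i$ goes right.

Equivalently, we minimize over one probability distribution on the leaves below each $a_i$, subject to the linear constraint that the right subtree has mass $p_i$. Hence $F$ is convex. By (1),
$$\kappa|F(p)-F(p')|\le2\kappa Bk\,\|p-p'\|_\infty=M\|p-p'\|_\infty,\qquad M:=32\Lambda k .$$

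The algorithm samples $p$ with the exponential mechanism (McSherry & Talwar, 2007). The minimizers in (3) are never released. Consequently, the cost of privacy depends on the dimension $k$ and not on $|Z|$.

> **Algorithm 1:** Histogram estimation with a guess $\hat D$ for the discrepancy
>
> 1. Set $\hat h\leftarrow0$, $\tau\leftarrow0$, and $\rho\leftarrow8k_0\Lambda\hat D$. Let $k\ge1$ be the least power of two with $kB\ge n$.
> 2. **While** $k\ge k_0$, run a *stage*:
>    - (a) Place $k$ particles at the root, and set $\tau\leftarrow\tau+2$.
>    - (b) **Repeat** $\Lambda$ times:
>      - Sample $p$ by Lemma 5, applied to (3) with the estimates of Lemma 4.
>      - Independently move each particle $i$ right with probability $p_i$, and left otherwise.
>      - Set $\tau\leftarrow\tau+B\rho$.
>    - (c) Add $B$ times the sum of the particles' leaf vectors to $\hat h$. Set $k\leftarrow k/2$.
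> 3. **Return** $\hat h$.

If the loop is entered, the initial $k$ satisfies $kB<2n$. Thus $k\le\varepsilon n$ in every stage, there are at most $\Lambda$ stages, and $\|\hat h\|_1\le4n$.

The full algorithm does not need to know the discrepancy.

> **Algorithm 2:** Private relabeling
>
> 1. Run Algorithm 1 for each $\hat D\in\{1,2,4,\dots,2^{\Lambda-1}\}$.
> 2. For each resulting $\hat h$, use the oracle to compute a number $s(\hat h)$ within 1 of $\|h-\hat h\|$. Select one of the $\Lambda$ candidates with probability proportional to $\exp(-\varepsilon s(\hat h)/16)$.
> 3. Return a soft labeling $P$ that minimizes $\|P-\hat h\|$ to within 1.

### 3.3 Polynomial-time implementation

The next two lemmas are proved in Appendix B.

**Lemma 4.** *For every $p$, a number $\tilde F(p)$ within 1 of $F(p)$ can be computed deterministically in time $\mathrm{poly}(n,K)$. Step 3 of Algorithm 2 also takes time $\mathrm{poly}(n,K)$.*

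**Lemma 5.** *Let $k\ge10$ and $M\ge1$ be integers, and let $0<\kappa\le1/2$. Suppose that $F$ is convex on $[0,1]^k$ and that $\kappa F$ is $M$-Lipschitz in $\ell_\infty$. Divide the cube into $M^k$ cells of side $1/M$. Let $\tilde F$ be any function on their centers with $|\tilde F-F|\le1$, and let $\pi\propto e^{-\kappa\tilde F}$.*

*With $\mathrm{poly}(k,M,\log(1/\kappa))$ operations and evaluations of $\tilde F$, one can sample a center $p$ whose law is pointwise within a factor $e^{\pm\kappa}$ of $\pi$. Moreover,*
$$\Pr\big[F(p)>\min F+4k/\kappa\big]\le e^{-k}.$$

### 3.4 Privacy analysis

Condition on all earlier samples and particle moves. These determine $\hat h$, $\tau$, and the particle positions. By (1), changing one label changes each $F(p)$ by at most 2, and hence each $\tilde F(p)$ by at most 4. The distribution $\pi$ therefore changes pointwise by a factor of at most $e^{8\kappa}$. Allowing for the sampling error, each draw of $p$ is $10\kappa$-LabelDP.

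There are at most $\Lambda^3$ draws over all guesses, stages, and levels. By adaptive composition, they cost at most $10\kappa\Lambda^3=\varepsilon/2$. The score in Step 2 of Algorithm 2 has sensitivity at most 4, so that step costs $\varepsilon/2$. Everything else is post-processing with public features. Thus Algorithm 2 is ε-LabelDP.

## 4 Error Bounds for Every Model Class

**Theorem 6 (Main theorem).** *Consider any model class and loss with $|f_w|\le1$, and let $n\ge2$ and $1/n\le\varepsilon\le1$. Given the oracle of Definition 3, Algorithm 2 is ε-LabelDP and runs in time $\mathrm{poly}(n,K)$. On every dataset $S$, its output satisfies*
$$\mathbb E\sup_w|\mathcal L_P(w)-\mathcal L_S(w)|=O\Big(\log^{10}(nK)\cdot\frac{\max\{1,\mathrm{disc}(\varepsilon n)\}}{\varepsilon n}\Big).$$
*If the loss is normalized, this is $O(\log^{11}(nK))\cdot\mathrm{OPT}(n,\varepsilon,\delta)$ for every $\delta\le\varepsilon/10$.*

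The key step concerns the rounding in Algorithm 1. A sum of $k$ independent vectors can deviate from its mean by about $\sqrt k$ in the seminorm, even when the discrepancy is constant. The following lemma splits the deviation into a part controlled by the discrepancy and a part of small mass. Its proof is in Appendix C.1.

**Lemma 7 (Rounding).** *Let $k_0\le k\le\varepsilon n$ and $\hat D\ge\max\{1,\mathrm{disc}(\varepsilon n)\}$. Let $X$ be a sum of $k$ independent random vectors in the $\ell_1$ unit ball of $\mathbb R^Z$. With probability at least $1-e^{-4\Lambda}$,*
$$X-\mathbb EX=u+r\quad\text{for some }u,r\text{ with}\quad\|u\|_1\le\frac{k}{4\Lambda},\qquad\|r\|\le8k_0\Lambda\hat D .$$

The tolerance $\tau$ absorbs $r$. The part $u$ adds at most $kB/(4\Lambda)$ to the score at each level, and so does the private sampling. After $\Lambda$ levels the score is at most $kB/2$, so the next stage needs only half as many particles. Appendix C.2 gives the induction.

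The last sentence of Theorem 6 follows from the lower bound below. It adapts the discrepancy attack of Muthukrishnan & Nikolov (2012) to labels, and is proved in Appendix C.3.

**Proposition 8.** *For every class and loss, and every $\delta\le\varepsilon/10$,*
$$\mathrm{OPT}(n,\varepsilon,\delta)\ge\frac{\mathrm{disc}(\varepsilon n)}{80\,\varepsilon n\,(1+10\ln n)}.$$

Thus requiring pure privacy, valid soft labels, and oracle-polynomial time costs only logarithmic factors in total, whatever the class.

## 5 Applications

### 5.1 Learning

Let
$$\mathfrak R(N)=\sup_{z_1,\dots,z_N}\ \mathbb E_\sigma\sup_w\Big|\frac1N\sum_i\sigma_i\ell(w,z_i)\Big|$$
be the worst-case Rademacher complexity. Non-private empirical risk minimization on $N$ examples has expected excess risk $O(\mathfrak R(N))$.

**Corollary 9.** *Let $\ell$ take values in $[0,1]$, and let $S$ be drawn i.i.d. from any distribution. Run Algorithm 2, and let $\hat w$ minimize $\mathcal L_P$ to within $1/n$. Then $\hat w$ is ε-LabelDP, and its expected excess population risk is*
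$$\tilde O\Big(\mathfrak R(\lfloor\varepsilon n\rfloor)+\frac1{\varepsilon n}\Big).$$

*Proof.* Put $N=\lfloor\varepsilon n\rfloor$. The function $k\mapsto k\mathfrak R(k)$ is nondecreasing by Jensen's inequality and subadditive by the triangle inequality. Random signs therefore give $\mathrm{disc}(\varepsilon n)\le2N\mathfrak R(N)$, and subadditivity gives $\mathfrak R(n)\le2\mathfrak R(N)$.

By symmetrization, the expected uniform distance between $\mathcal L_S$ and the population risk is at most $2\mathfrak R(n)$. The excess risk is at most $1/n$ plus twice the sum of this distance and the relabeling error. Now apply Theorem 6. ∎

Relative to the Rademacher bound, the sample overhead is thus linear in $1/\varepsilon$, and $K$ enters only through logarithms. In the local model, an overhead of order $K/\varepsilon^2$ is necessary already for linear losses, once $n$ is large (Chua et al., 2026).

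**Corollary 10.** *Suppose that a class of $K$-class classifiers has a proper agnostic learner for the 0–1 loss whose running time is polynomial, including in the inverse excess error. Then Theorem 6 and Corollary 9 hold in polynomial time with no oracle.*

*Proof.* An oracle query asks us to minimize $\sum_{i,y}c_{iy}\ell(w,x_i,y)$, where $\sum_yc_{iy}=0$ for each $i$ and $\|c\|_1\le2\|v\|_1$. For the 0–1 loss, $\sum_y\ell(w,x,y)=K-1$ for every $w$. Adding $\max_y|c_{iy}|$ to all entries of row $i$ therefore changes the objective by a constant.

The new weights are nonnegative and total at most $2K\|v\|_1$. If they all vanish, any model is a valid answer. Otherwise, run the learner with excess error $\eta/(2K)$ on the distribution they define, and apply Appendix B.3. The same learner minimizes $\mathcal L_P$. ∎

### 5.2 Examples

**Rates below the Rademacher bound.** For halfspaces in a fixed dimension $d\ge2$ with binary labels, $\mathrm{disc}(N)=\Theta_d(N^{1/2-1/(2d)})$ (see Matoušek, 1999). Algorithm 2 attains error $\tilde O_d((\varepsilon n)^{-1/2-1/(2d)})$ without being told anything about the geometry.

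**Regression.** Suppose that labels lie in $[0,1]$ and the loss is 1-Lipschitz in the label. Rounding labels to multiples of $1/n$ changes every risk by at most $1/n$. Taking $K=n+1$ extends the error bounds of Theorem 6 and Corollary 9 to regression, given the oracle.

**Gradient denoising in any norm.** Let the per-example, per-label gradients $g(x,y)$ lie in the unit ball of a norm. Take $\mathcal W$ to be the dual unit ball and $\ell(w,x,y)=\frac12\langle w,g(x,y)\rangle$. The relabeling error is half the norm of the error in the mean gradient, and the oracle is linear optimization over $\mathcal W$. For example, for $d\times d$ gradients in spectral norm, the oracle computes a top singular pair. The matrix Khintchine inequality then gives error $\tilde O(\sqrt{\log(2d)/(\varepsilon n)})$ under pure LabelDP.

**Query release under ordinary DP.** If $\mathcal X$ is a single point, LabelDP is ordinary DP on the universe $[K]$, and $\mathcal W$ indexes a workload of linear queries. Theorem 6 gives a pure-DP synthetic distribution whose maximum error is within $\mathrm{polylog}(nK)$ of optimal for every normalized workload and every $n\ge1/\varepsilon$. For an explicitly listed workload the oracle is a scan of the list, so the running time is polynomial unconditionally.

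## 6 Conclusions and Future Work

Given a non-private cost-sensitive learner, private relabeling can be done in polynomial time and nearly optimally for every model class.

The result has limits. The logarithmic factors and the running time are too large for the algorithm to be practical as stated. Privacy relies on the oracle's accuracy, so a training heuristic without guarantees cannot be substituted for it.

Optimality is proved for preserving *all* empirical risks, in the worst case over datasets. Selecting one good model can be easier: for a VC class, the exponential mechanism has excess empirical risk $\tilde O(d/(\varepsilon n))$. We leave open whether that rate can be reached in oracle-polynomial time.

## A Related Work

**Label privacy.** Beimel et al. (2013) showed that VC dimension characterizes label-private binary classification, using an inefficient learner. Ghazi et al. (2021) developed label randomization for deep learning. Ghazi et al. (2024b) obtained nearly optimal approximate-DP rates for convex Lipschitz empirical risk minimization, with polylogarithmic dependence on $K$. Their result does not need uniform convergence but does need convexity, so it is incomparable to Corollary 9.

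**Query release.** Blum et al. (2013) select a small synthetic dataset with the exponential mechanism. One stage of Algorithm 1 is an efficient substitute for that selection. Hardt & Rothblum (2010) obtained the square-root rate under approximate DP. Fitzsimons (2026) obtained it under pure DP, and Zou (2026) gave a pure-DP algorithm with an $n^{-1/2}$ rate in time polynomial in the number of queries. Nikolov (2023) and arXiv:2612.34609 study pure-DP release with root-mean-square error.

**Optimality for each workload.** Hardt & Talwar (2010), Nikolov et al. (2013), and Błasiok et al. (2019) prove such guarantees for Euclidean error in various regimes. Edmonds et al. (2020) treat maximum error when the dataset is sufficiently large. Muthukrishnan & Nikolov (2012) connected privacy to discrepancy and treated halfspace queries. We know of no earlier polynomial-time algorithm that is nearly optimal in maximum error for every workload and dataset size.

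**Oracle-efficient privacy.** Gaboardi et al. (2014) use an oracle over the data universe and maintain a weight for each query. Neel et al. (2019) avoid enumerating queries, with error polynomial in the size of a separator set, which in general can be as large as the universe. Block et al. (2024) obtain oracle-efficient private learners with polynomial sample complexity using public unlabeled data.

**Tools.** Scores that measure how much the data must change are the basis of the inverse sensitivity mechanism (Asi & Duchi, 2020). Shrinking a problem over successive stages is a form of localization (e.g., Feldman et al., 2020). Bassily et al. (2014) implemented pure DP through log-concave sampling, building on Applegate & Kannan (1991), and Lemma 5 follows their approach. Hopkins et al. (2022) used convex relaxations inside the exponential mechanism. Lemma 11 below is the bitwise rounding of Lovász et al. (1986), and the proof of Lemma 7 combines it with the standard blowing-up argument for product measures.

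## B Proofs for the Implementation (Section 3)

### B.1 Evaluating the score

*Proof of Lemma 4.* Let $q$ collect the particles' distributions over leaves, and let $c(q)$ be the sum of their mean vectors. For fixed $p$, the feasible $q$ form a product of scaled simplices of total dimension at most $k2^\Lambda=\mathrm{poly}(n,K)$. Then $F(p)$ is the minimum of the convex function
$$\Phi(q,u)=\|u\|_1+n\big(\|h-\hat h-Bc(q)-u\|-\tau\big)_+ .$$
Since $\|h-\hat h-Bc(q)\|_1\le7n$, inequality (2) lets us restrict $u$ to $[-7n,7n]^Z$. The resulting domain has polynomial diameter $R$, and Euclidean projection onto it takes polynomial time.

At a point of the domain, call the oracle on both signs of the vector inside the seminorm. Replace the seminorm by the better of the two resulting linear functionals, and linearize the remaining convex expression. This gives an affine function $\phi\le\Phi$ whose slope has norm at most some $G=\mathrm{poly}(n,K)$. At the chosen point, $\phi\ge\Phi-\eta\cdot\mathrm{poly}(n,K)$. Choose $\eta$ so that this gap is at most 1.

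Run projected gradient descent for $T$ steps of size $R/(G\sqrt T)$, using the affine function $\phi_t$ obtained at each iterate $\theta_t$. For a minimizer $\theta^*$, the standard regret bound gives
$$F(p)-1\le\frac1T\sum_t\phi_t(\theta_t)\le\frac1T\sum_t\phi_t(\theta^*)+\frac{RG}{\sqrt T}\le F(p)+\frac{RG}{\sqrt T}.$$
With $T\ge(RG)^2$, the average of the values $\phi_t(\theta_t)$ is the required $\tilde F(p)$.

For Step 3, apply the same method to $P\mapsto\|P-\hat h\|$ on a product of simplices, making both error terms at most $1/2$. By convexity, the average iterate is within 1 of optimal. ∎

### B.2 Sampling

We use two standard results.

- **Isoperimetry** (Lovász & Simonovits, 1993). For a log-concave probability measure $\mu$ on a convex body of diameter $\Delta$, every measurable set $A$ has boundary measure at least $\min\{\mu(A),1-\mu(A)\}/\Delta$.
- **Mixing** (Sinclair & Jerrum, 1989). A lazy reversible chain with stationary law $\pi$ and conductance $\varphi$ has, after $t$ steps from any start, relative pointwise error at most $(1-\varphi^2/2)^t/\min\pi$.

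*Proof of Lemma 5.* Let $\mu$ have density proportional to $e^{-\kappa F}$ on the cube. Throughout the cell centered at $p$, the function $\kappa F$ is within $1/2$ of $\kappa F(p)$, and hence within 1 of $\kappa\tilde F(p)$. Thus $\pi(p)$ is within a factor $e^{\pm2}$ of the $\mu$-mass of its cell.

Run the lazy Metropolis chain for $\pi$ that proposes one of the $2k$ adjacent cells and rejects proposals outside the cube. The stationary flow between adjacent cells $p,p'$ is $\min\{\pi(p),\pi(p')\}/(4k)=\Omega(\pi(p)/k)$. The integral of the density of $\mu$ over their common facet is $O(M\pi(p))$.

Applying isoperimetry to unions of cells, with $\Delta=\sqrt k$, gives conductance $\Omega(1/(Mk^{3/2}))$. Also, $\min\pi\ge M^{-k}e^{-M-1}$. By the mixing bound, $\mathrm{poly}(k,M,\log(1/\kappa))$ steps give a law within a factor $e^{\pm\kappa}$ of $\pi$.

For the tail bound, let $p^*$ minimize $F$ and put $H=\kappa(F-F(p^*))$. Convexity gives $H((x+p^*)/2)\le H(x)/2$. A change of variables yields
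$$\int_{[0,1]^k}e^{-H(x)/2}\,dx\le\int_{[0,1]^k}e^{-H((x+p^*)/2)}\,dx\le2^k\int_{[0,1]^k}e^{-H(x)}\,dx .$$
Hence $\mathbb E_\mu e^{H/2}\le2^k$. By Markov's inequality, the sampled center satisfies
$$\Pr[H(p)>4k]\le e^{\kappa+2}\,\mu\big(H>4k-\tfrac12\big)\le e^{2.75}\,2^ke^{-2k}\le e^{-k},$$
where the last step uses $k\ge10$. ∎

### B.3 Randomized oracles

Suppose that the oracle is correct only with probability at least $2/3$. Repeating each call and keeping the best answer makes its failure probability exponentially small. We cache answers, so that repeated queries receive the same answer. The oracle is then a random function chosen independently of the labels.

Run the algorithm with parameter $\varepsilon/2$. (If $\varepsilon n<2$, any fixed labeling already meets the error bound.) In an ideal run, replace each invalid answer by a valid answer that depends only on the query. The ideal run is a mixture of $(\varepsilon/2)$-LabelDP mechanisms, so it is $(\varepsilon/2)$-LabelDP. Its total variation distance $\xi$ from the real run can be made $2^{-\mathrm{poly}(n,K)}$.

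Every estimate $\hat h$ lies in the public set $B\cdot\{-2n,\dots,2n\}^Z$. Before Step 3, with probability $1/n$, replace the selected estimate by a uniform element of this set. Each outcome now has probability at least $\theta=n^{-1}(4n+1)^{-|Z|}$.

If $\xi\le\varepsilon\theta/10$, the real and ideal probabilities agree within a factor $1\pm\varepsilon/10$. The real run is therefore ε-LabelDP. The replacement adds at most $2/n$ to the expected relabeling error, and oracle failures add at most $2\xi$.

## C Proofs for the Error Bounds (Section 4)

### C.1 Rounding

**Lemma 11.** *Let $s\ge1$ be an integer and let $\hat D\ge\max\{1,\mathrm{disc}(s)\}$. If $\|v\|_1\le s$, there is an integer vector $b$ with $\|b\|_1\le s$ and $\|v-b\|\le2\Lambda\hat D$.*

*Proof.* Round every coordinate toward zero to a multiple of $2^{-\Lambda}$. This costs at most $|Z|2^{-\Lambda}\le1$ in the seminorm.

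For $j=\Lambda,\dots,1$, suppose that all coordinates are multiples of $2^{-j}$ and that the $\ell_1$ norm is at most $s$. At most $s2^j$ coordinates are odd multiples of $2^{-j}$. Split them into at most $2^j$ groups of size at most $s$, and sign each group as in Definition 2. This gives a sign vector $\sigma$ supported exactly on those coordinates, with $\|\sigma\|\le2^j\hat D$.

Adding either $2^{-j}\sigma$ or $-2^{-j}\sigma$ makes all coordinates multiples of $2^{-(j-1)}$, at cost at most $\hat D$. No coordinate crosses zero, so the two choices change the $\ell_1$ norm by opposite amounts. Take one that does not increase it.

The final vector is integral, and the total cost is at most $1+\Lambda\hat D\le2\Lambda\hat D$. ∎

*Proof of Lemma 7.* Put $s=\lfloor k/k_0\rfloor$, so that $1\le s\le\varepsilon n$ and $k/s\le2k_0$. There are at most $(2|Z|+1)^s\le e^{s\Lambda}$ integer vectors of $\ell_1$ norm at most $s$.

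Apply Lemma 11 after scaling by $s/k$. It shows that the $\ell_1$ ball of radius $k$ is covered by at most $e^{s\Lambda}$ seminorm balls of radius
$$(k/s)\cdot2\Lambda\hat D\le4k_0\Lambda\hat D .$$
Since $\|X\|_1\le k$, one of these closed convex sets, say $E$, contains $X$ with probability at least $e^{-s\Lambda}$.

Let $g(x)$ be the $\ell_1$ distance from $x$ to $E$. Changing one summand changes $g(X)$ by at most 2. McDiarmid's inequality therefore bounds each one-sided deviation of size $t$ from $\mathbb Eg(X)$ by $e^{-t^2/(2k)}$. Since $\Pr[g(X)=0]\ge e^{-s\Lambda}$, the lower tail forces
$$\mathbb Eg(X)\le\sqrt{2ks\Lambda}.$$
The upper tail, with $t=\sqrt{8k\Lambda}$, then gives $g(X)\le3\sqrt{2ks\Lambda}$ with probability at least $1-e^{-4\Lambda}$. Since $g$ is convex, we also have $g(\mathbb EX)\le\sqrt{2ks\Lambda}$.

Let $x,x'\in E$ be nearest points to $X$ and $\mathbb EX$ in $\ell_1$. Set $r=x-x'$ and $u=X-\mathbb EX-r$. Then $\|r\|\le8k_0\Lambda\hat D$, and on the event above,
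$$\|u\|_1\le4\sqrt{2ks\Lambda}\le4k\sqrt{2\Lambda/k_0}=\frac{k}{4\Lambda}.\qquad∎$$

### C.2 The upper bound

*Proof of Theorem 6.* Privacy was shown in Section 3.4, and the running time follows from Lemmas 4 and 5.

Let $D=\max\{1,\mathrm{disc}(\varepsilon n)\}$. Since $D\le n\le2^{\Lambda-1}$, one guess satisfies $D\le\hat D<2D$. Consider the run with this guess. At each level, apply Lemmas 5 and 7 conditionally on the past. By a union bound, all their conclusions hold except with probability at most
$$\Lambda^2\big(e^{-k_0}+e^{-4\Lambda}\big)\le1/n.$$
On this event, we claim that whenever the loop condition is tested,
$$d_\tau(h-\hat h)\le kB. \tag{4}$$
Initially, (4) follows from (2), because $\|h\|_1=n\le kB$.

*Start of a stage.* Assume (4), and write $v=h-\hat h$. Since $kB\le2n$, there is a vector $u$ with $\|u\|_1\le kB$ and $\|v-u\|\le\tau+2$. For the current particle positions and the current tolerance, define
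$$V=\min_{c_i\in C(a_i)}d_\tau\Big(v-B\sum_ic_i\Big).$$
After Step 2(a), all particles are at the root and $\tau$ has increased by 2. Taking every $c_i=u/(kB)$ shows that $V=0$.

*One level.* The set $C(a_i)$ is the convex hull of $C(a_i0)\cup C(a_i1)$, so $\min F=V$. Lemma 5 gives
$$F(p)\le V+\frac{4k}{\kappa}=V+\frac{kB}{4\Lambda}.$$
Fix minimizers $c_i^0,c_i^1$ in (3) for this $p$. They do not depend on the subsequent independent moves $b_i\sim\mathrm{Bernoulli}(p_i)$. Put $X=\sum_ic_i^{b_i}$, so that $d_\tau(v-B\,\mathbb EX)=F(p)$. Lemma 7 and (1) give
$$d_{\tau+B\rho}(v-BX)\le F(p)+\frac{kB}{4\Lambda}.$$
Each $c_i^{b_i}$ lies in the set attached to the new position of particle $i$. Hence, after the moves and the increase of $\tau$, the value $V$ has grown by at most $kB/(2\Lambda)$.

*End of a stage.* After $\Lambda$ levels we have $V\le kB/2$, and each $C(a_i)$ is a single leaf vector. Step 2(c) therefore restores (4) with $k/2$ in place of $k$.

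*Conclusion.* At termination, $k<k_0$ and $\tau\le\Lambda(2+\Lambda B\rho)$. Since $B=O(\Lambda^4/\varepsilon)$ and $\rho=O(\Lambda^4D)$, inequalities (2) and (4) give
$$\|h-\hat h\|\le\tau+k_0B=O(\Lambda^{10}D/\varepsilon).$$
We always have $\|h-\hat h\|\le5n$, so the failure event adds at most 5 to the expectation. By the usual guarantee of the exponential mechanism, selection among the $\Lambda$ candidates adds $O(\log(2\Lambda)/\varepsilon)$.

Finally, $h$ is itself a soft labeling, so Step 3 ensures $\|P-h\|\le2\|h-\hat h\|+1$. Dividing by $n$ proves the error bound. For a normalized loss $D=\mathrm{disc}(\varepsilon n)$, and Proposition 8 gives the comparison with $\mathrm{OPT}$. ∎

### C.3 The lower bound

*Proof of Proposition 8.* Suppose that an $(\varepsilon,\delta)$-LabelDP mechanism has expected error at most $\alpha$ on every dataset. Fix $k\le\varepsilon n$ examples $z_i=(x_i,y_i)$. Let $m=\lfloor1/\varepsilon\rfloor$, so that $m\ge1/(2\varepsilon)$ and $km\le n$.

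For $t\in\{0,1\}^k$, form a dataset $S_t$ as follows. Include $m$ copies of $(x_i,y_i)$ if $t_i=1$, and $m$ copies of $(x_i,1)$ otherwise. Pad to size $n$ with fixed examples. Then
$$\mathcal L_{S_t}(w)-\mathcal L_{S_{t'}}(w)=\frac mn\sum_i(t_i-t_i')f_w(z_i). \tag{5}$$
Draw $t$ uniformly and run the mechanism on $S_t$. Let $\hat t$ minimize $\sup_w|\hat{\mathcal L}(w)-\mathcal L_{S_{\hat t}}(w)|$.

Flipping one coordinate of $t$ changes at most $m$ labels. By group privacy, $\hat t$ is $(1,\delta')$-DP with respect to that coordinate, where
$$\delta'=\delta\,\frac{e^{m\varepsilon}-1}{e^\varepsilon-1}\le\frac{e-1}{10}.$$
Adding the privacy inequalities for the two values of $t_i$ gives $\Pr[\hat t_i\ne t_i]\ge(1-\delta')/(1+e)>1/5$. Hence, with probability at least $1/10$, the vectors $t$ and $\hat t$ differ in at least $k/10$ coordinates.

By Markov's inequality, the mechanism's error exceeds $20\alpha$ with probability at most $1/20$. So some outcome has both error at most $20\alpha$ and at least $k/10$ differing coordinates. For that outcome, $\mathcal L_{S_t}$ and $\mathcal L_{S_{\hat t}}$ are uniformly within $40\alpha$. By (5), the vector $\chi=t-\hat t\in\{0,\pm1\}^k$ has at least $k/10$ nonzero entries and satisfies
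$$\sup_w\Big|\sum_i\chi_if_w(z_i)\Big|\le\frac{40\alpha n}{m}\le80\alpha\varepsilon n .$$

Keep these signs and repeat the argument on the unsigned examples. After at most $1+10\ln n$ rounds, every example has a sign. Therefore $\mathrm{disc}(\varepsilon n)\le80\alpha\varepsilon n(1+10\ln n)$. ∎
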